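\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\hP}{\widehat P}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hV}{\widehat V}
\newcommand{\rE}{\mathrm E}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\Reg}{\mathrm{Regret}}

\title{Horizon-Free and Minimax Optimal Generative Adversarial\\ Imitation Learning with Linear Function Approximation}
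\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online generative adversarial imitation learning when the transition kernel and the rewards are linear in known features. The agent has $N_1$ trajectories of an arbitrary expert and plays $K$ episodes of length $H$. In existing regret bounds for this problem, the cost of exploration does not decrease with $N_1$. We propose tilted generative adversarial policy optimization (TGAP). For $N_1\le K$ its regret, in units of the range of the return, is $\tO((K+D\sqrt K)/\sqrt{N_1})$, where $D$ is the total number of unknown transition parameters. Beyond $D$, the horizon enters only through a logarithm. Each episode needs one dynamic program and one convex projection. In the model of Liu et al.\ (2021), with $d$ parameters per step, the regret improves from $\tO(H^2d^{3/2}K^{1/2}+H^{3/2}dKN_1^{-1/2})$ to $\tO(H^2d^{3/2}K^{1/2}N_1^{-1/2}+Hd^{1/2}KN_1^{-1/2})$. We also determine the minimax regret up to logarithmic factors for all $N_1\le K$, both in that model and in its time-homogeneous version, and we show that the gain is impossible without the expert's actions.
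\end{abstract}

\section{Introduction}

Imitation learning asks an agent that never observes a reward to perform as well as an expert, given a sample of the expert's trajectories. Generative adversarial imitation learning (GAIL, \citealp{ho}), like apprenticeship learning before it \citep{abbeel}, poses this task as a game. A reward player looks for a reward under which the expert is ahead, and a policy player interacts with the environment in order to catch up. The agent thus spends two resources: $N_1$ expert trajectories and $K$ episodes of its own.

\citet{liu} analyzed this game in linear kernel (also called linear mixture) Markov decision processes with horizon $H$ and feature dimension $d$. Their algorithm OGAP has regret
\begin{equation}\label{eq:old}
\tO\big(H^2d^{3/2}K^{1/2}+H^{3/2}dKN_1^{-1/2}\big).
\end{equation}
Later work treats other models and sharpens the factors of $H$ and $d$, but it keeps the form of \eqref{eq:old}, in which the exploration term does not depend on $N_1$. The sharpest bound we know for linear kernel models is that of \citet{li}. For a time-homogeneous kernel and returns in $[0,1]$, it needs $\tO(d^2/\varepsilon^2)$ episodes in the worst case to reach accuracy $\varepsilon$. The accompanying lower bound carries a factor $\exp(-N_1)$, so it says little once there are more than logarithmically many demonstrations.

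Three things make it hard to use the demonstrations for exploration. (i) The expert is arbitrary and its states need never repeat, so its policy cannot be cloned. (ii) There may be far fewer demonstrations than parameters, so they do not determine the kernel even along the expert's own trajectories. (iii) An analysis that adds up errors step by step loses powers of $H$ when the steps share parameters. We therefore ask:
\begin{center}
\emph{By how much do demonstrations reduce the cost of exploration in online GAIL,\\ and can a tractable algorithm obtain the whole reduction at every horizon?}
\end{center}

Our answer is tilted generative adversarial policy optimization (TGAP), which makes the transition model a third player in the game. The model is fitted to observed transitions, and it is also \emph{tilted} in the direction that raises the expert's return and lowers the agent's. This corrects the model errors that hide the expert's advantage. As a result, the policy player can use a bonus that is quadratic in the usual confidence width, and far too small to make its values optimistic.

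\paragraph{Contribution}
Let $D$ be the total number of transition parameters, so that $D=Hd$ in the model of \citet{liu} and $D=d$ for a time-homogeneous kernel. In this list, regret is divided by the scale of the return, which is $H\sqrt d$ in \eqref{eq:old}, and $N_1\le K$.
\begin{itemize}
\item TGAP has regret $\tO(D\sqrt{K/N_1}+K/\sqrt{N_1})$ with high probability (Theorem~\ref{thm:main}). This divides the worst-case exploration terms of \citet{liu} and \citet{li} by $\sqrt{N_1}$. With $\tO(\varepsilon^{-2})$ demonstrations, accuracy $\varepsilon$ takes $\tO(\varepsilon^{-2}+D^2)$ episodes instead of $\tO(D^2\varepsilon^{-2})$.
\item We prove lower bounds (Theorem~\ref{thm:lower}). Up to logarithms, TGAP is minimax optimal for every $N_1\le K$ in the time-homogeneous model, and for $H\le N_1\le K$ in the model of \citet{liu}. A variant without the tilt is optimal in the remaining range $N_1<H$.
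\item An algorithm that reads only the states and reward features of the demonstrations cannot obtain this gain, however large $N_1$ is (Proposition~\ref{prop:actions}). The algorithms of \citet{liu} and \citet{li} are of this kind, so no sharper analysis of them can give our bound.
\end{itemize}

\paragraph{Related Works}
The regret criterion and its split between the two players come from \citet{shani}. Guarantees with function approximation were given by \citet{liu} for linear kernel models, by \citet{viano} and \citet{moulin} for linear MDPs, and by \citet{xu} and \citet{li} for general classes. We follow \citet{viano} in letting the policy respond greedily to the current reward. Our saving of $\sqrt{Hd}$ in the second term of \eqref{eq:old} is routine, and dimension-free expert complexity already appears in \citet{moulin}. The bound of \citet{li} adapts to the variance of the return, while ours is a worst-case bound. \citet{zhou26} obtain fast rates for a regularized objective, which is a different criterion.

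The closest precedent for a cost of interaction that falls with $N_1$ is \citet{tiapkin}. They identify a near-optimal policy in a linear MDP with $\tO(\mathrm{poly}(d,H)/(\varepsilon^2N_1))$ episodes by regularizing toward a cloned policy. They assume observed rewards and a near-optimal log-linear expert, and we assume neither. Without demonstrations, the optimal normalized regret with $d$ parameters per step is of order $d\sqrt{HK}$ for large $d$ and $K$ \citep{zgs,he}. Our lower bound combines the hypercube actions of \citet{zgs} with the rarely visited states of \citet{rajaraman}.

Several ingredients of TGAP have antecedents. Biasing a model estimate by value goes back to \citet{kumar}; see also \citet{zhang22}. Our update is a form of online Newton step \citep{hazan}, which \citet{sakaue} use to learn a linear objective from an expert's choices. The tilt is a likelihood-ratio gradient \citep{williams}, taken here with respect to the model. The fitting term is a weighted version of the density regression in the offline algorithm of \citet{liu}. Bonuses that cancel a variance term of the comparator are used by \citet{luo}. Exponential inequalities for likelihood ratios are classical \citep{zhang06}, and trajectory likelihoods underlie the horizon-free bounds of \citet{foster} and \citet{li}.

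\paragraph{Notations}
We write $[n]=\{1,\dots,n\}$ and $\|y\|_\Lambda=(y^\top\Lambda y)^{1/2}$. The first standard basis vector is $\mathbf e_1$. Integrals without a stated variable are over the next state. The symbol $\cO$ hides absolute constants, and $\tO$ and $\widetilde\Theta$ also hide logarithmic factors.

\section{Preliminary}

\subsection{Episodic Markov Decision Process}
The state space $\cS$ carries a reference measure, and the action space $\cA$ is finite. The size of $\cA$ plays no role, and any action space on which greedy policies can be chosen measurably would do. We include the step in the state--action pair and write $z=(h,s,a)$. The next state has density $P(\cdot\mid z)$. A trajectory is $\tau=(z_1,\dots,z_H)$ with $z_h=(h,s_h,a_h)$ and a fixed initial state $s_1=x$. We write $\E_\pi$ for the expectation over trajectories of a policy $\pi$, and $J(\pi,r)=\E_\pi\sum_h r(z_h)$ for its expected return under a reward $r$.

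\subsection{Generative Adversarial Imitation Learning}
The agent receives $N_1$ independent trajectories of an expert $\pi^\rE$, which may be stochastic and need not be optimal for any reward. It then plays policies $\pi^1,\dots,\pi^K$ for one episode each, without observing rewards. For a reward set $\cR$, its regret is
\[
\Reg(K)=\max_{r\in\cR}\sum_{k=1}^K\big[J(\pi^\rE,r)-J(\pi^k,r)\big].
\]
The uniform mixture $\widehat\pi$ of these policies has optimality gap $\max_{r\in\cR}[J(\pi^\rE,r)-J(\widehat\pi,r)]=\Reg(K)/K$.

\subsection{Linear Function Approximation}
Let $\psi(z)=\psi(s,a)$ be a known feature map of any dimension with $\|\psi\|_2\le1$. The reward set is
\[
\cR=\big\{r:\ r(h,s,a)=\psi(s,a)^\top\mu_h,\ \|\mu_h\|_2\le\rho\text{ for all }h\in[H]\big\}.
\]
\citet{liu} take $\rho=\sqrt d$. Returns lie in $[-\rho H,\rho H]$, so $\Reg(K)\le2\rho HK$ always.

\begin{assumption}[Linear Kernel]\label{ass}
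There are a known map $\phi$ with values in $\mathbb R^D$, a known $L\ge1$ and an unknown $\theta^*$ such that, for all $z$ and $s'$,
\[
P(s'\mid z)=\phi(z,s')^\top\theta^*,\qquad \|\theta^*\|_2\le L,\qquad \int\|\phi(z,s')\|_2\rd s'\le L .
\]
\end{assumption}

Put $P_\theta(s'\mid z)=\phi(z,s')^\top\theta$. Let $\Theta$ be the set of $\theta$ for which every $P_\theta(\cdot\mid z)$ is nonnegative and integrates to one. This set is known, closed and convex, and it contains $\theta^*$.

Two cases are of particular interest. The \emph{stepwise model} is the one assumed by \citet{liu}. There $\mathrm{Vol}(\cS)<\infty$ and $P(s'\mid h,s,a)=\phi_0(s,a,s')^\top\theta_h$, where $\theta_h\in\mathbb R^d$ and, for a constant $R_0$ and all unit vectors $y$,
\begin{equation}\label{eq:liu}
\|\theta_h\|_2\le\sqrt d,\qquad R_0^{-2}\sup_{s'}|\phi_0(s,a,s')^\top y|^2\le\int|\phi_0(s,a,s')^\top y|^2\rd s'\le d .
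\end{equation}
Stacking the $\theta_h$ and applying Cauchy--Schwarz gives Assumption~\ref{ass} with $D=Hd$ and $L=\max\{\sqrt{Hd},\,d\sqrt{\mathrm{Vol}(\cS)}\}$. The \emph{shared model} is the same with $\theta_1=\dots=\theta_H$, and it has $D=d$. Our bounds depend on $L$ only logarithmically, and they do not depend on $R_0$.

\section{Algorithm}

TGAP is stated in Algorithm~\ref{alg}. Let $N=\min\{N_1,K\}$. We assume $N\ge2$, since for $N=1$ every algorithm meets our upper bounds. The parameters are
\begin{equation}\label{eq:param}
n=\lfloor N/2\rfloor,\qquad p=\frac n{2K},\qquad \kappa=305,\qquad c=10^4,\qquad \alpha=\frac1{10c^2}.
\end{equation}
We have not optimized the constants. The first $n$ demonstrations serve the reward player. The next $n$ serve the model player, which reads each at most once, at a random episode.

\begin{algorithm}[h]
\caption{Tilted Generative Adversarial Policy Optimization (TGAP)}\label{alg}
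\begin{algorithmic}[1]
\State Let $\theta^1$ be the point of $\Theta$ of least norm, $\Lambda^1=L^{-2}I$, and $\nu_h^1=0$ for all $h$.
\State Let $\widehat\psi_h$ be the average of $\psi(z_h)$ over the first $n$ demonstrations.
\For{$k=1,\dots,K$}
\State Form $\hP,v,\Sigma,\Gamma$ from $(\theta^k,\Lambda^k)$ by \eqref{eq:local}. \Comment{Construction}
\State Compute the greedy policy $\pi^k$ of \eqref{eq:plan} and roll out $\tau^k$. \Comment{Policy Update}
\State Draw $b_k\sim\mathrm{Bernoulli}(p)$. If the second batch is used up, reset $b_k=0$.
\State If $b_k=1$, let $\tau_\rE^k$ be the next unread demonstration of the second batch.
\State Compute $(\theta^{k+1},\Lambda^{k+1})$ by \eqref{eq:g} and \eqref{eq:newton}. \Comment{Model Update}
\State Compute $\nu^{k+1}$ by \eqref{eq:reward}. \Comment{Reward Update}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Construction Stage}
Fix the current pair $(\theta,\Lambda)=(\theta^k,\Lambda^k)$ and write $\|\cdot\|_*=\|\cdot\|_{\Lambda^{-1}}$. We omit the index $k$ on objects built from this pair. For each $z$ at a step $h<H$, define
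\begin{equation}\label{eq:local}
\begin{gathered}
\varphi=\phi-P_\theta\!\int\!\phi,\qquad m=\max\{P_\theta,\|\varphi\|_*\},\qquad \hP=\frac m{\int m},\qquad \zeta=\frac\varphi m,\\
v=\zeta-\int\zeta P_\theta,\qquad \Sigma(z)=\int m\,\zeta\zeta^\top,\qquad \Gamma(z)=\operatorname{tr}\big(\Lambda^{-1}\Sigma(z)\big).
\end{gathered}
\end{equation}
Here $0/0=0$, and $\varphi,m,\hP,\zeta,v$ are functions of $(z,s')$. At step $H$ we set $\Gamma=0$. The vector $v$ is a regularized gradient of $\log P_\theta$, and $\Sigma$ is the corresponding Fisher information. The floor in $m$ keeps $v$ bounded when the model gives a transition tiny probability. The agent plans with the kernel $\hP$ and uses $\Gamma$ as its bonus.

We add these quantities along a trajectory with weights $w_1,\dots,w_{H-1}$, chosen in order. If $\|\sum_{i<h}w_iv(z_i,s_{i+1})\|_*>1$, then $w_h=0$. Otherwise $w_h$ is the largest number in $[0,1]$ with $\sum_{i\le h}w_i\Gamma(z_i)\le1$. Thus $w_h$ is determined by $z_1,\dots,z_h$. Set
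\[
v(\tau)=\sum_{h<H}w_hv(z_h,s_{h+1}),\qquad \Sigma(\tau)=\sum_{h<H}w_h\Sigma(z_h),\qquad \Gamma(\tau)=\sum_{h<H}w_h\Gamma(z_h).
\]

\subsection{Policy Update Stage}
The reward player holds vectors $\nu_h^k$ in the unit ball. They define the normalized reward and return
\[
r^k(h,s,a)=\frac{1+\psi(s,a)^\top\nu_h^k}{2H},\qquad R(\tau)=\sum_{h=1}^Hr^k(z_h)\in[0,1].
\]
Starting from $\hV_{H+1}=0$, we compute for $z=(h,s,a)$
\begin{equation}\label{eq:plan}
\hQ(z)=\min\big\{\kappa+1,\ r^k(z)+\kappa\Gamma(z)+(\hP\hV_{h+1})(z)\big\},\qquad \hV_h(s)=\max_a\hQ(h,s,a).
\end{equation}
The policy $\pi^k$ is greedy for $\hQ$, so it is deterministic and Markov.

\subsection{Model Update Stage}
The model moves along the vector
\begin{equation}\label{eq:g}
g^k=b_k\big(c+R(\tau_\rE^k)\big)\,v(\tau_\rE^k)+\big(c\sqrt p-pR(\tau^k)\big)\,v(\tau^k)
\end{equation}
by a projected Newton step:
\begin{equation}\label{eq:newton}
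\Lambda^{k+1}=\Lambda^k+\alpha\sqrt p\,\Sigma(\tau^k),\qquad
\theta^{k+1}=\operatorname*{argmin}_{\theta\in\Theta}\big\|\theta-\theta^k-\alpha(\Lambda^{k+1})^{-1}g^k\big\|_{\Lambda^{k+1}} .
\end{equation}
The terms of \eqref{eq:g} containing $c$ pull the model toward the observed transitions. The terms containing $R$ are the tilt. The product $R(\tau)v(\tau)$ estimates the gradient, with respect to the model, of the return of whichever policy generated $\tau$. Computing it requires no knowledge of that policy, which is why the expert may be arbitrary.

\subsection{Reward Update Stage}
As in OGAP, the reward player uses projected gradient ascent. With $z_h^k$ the $h$-th entry of $\tau^k$ and $\mathrm{Proj}$ the projection onto the unit ball,
\begin{equation}\label{eq:reward}
\nu_h^{k+1}=\mathrm{Proj}\Big(\nu_h^k+\frac{\widehat\psi_h-\psi(z_h^k)}{2\sqrt K}\Big).
\end{equation}

For finite $\cS$, an episode costs polynomially many arithmetic operations in the size of the feature tables, plus one convex quadratic program with $D$ variables and $\cO(H|\cS|^2|\cA|)$ linear constraints. For infinite $\cS$, the integrals and the projection are needed as oracles.

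\section{Main Results}

Throughout, $\xi\in(0,1)$ is the failure probability and $\ell=\log(15HKL^2/\xi)$.

\subsection{Analysis of TGAP}

\begin{theorem}[Regret of TGAP]\label{thm:main}
Under Assumption~\ref{ass}, with $N=\min\{N_1,K\}$ and the parameters \eqref{eq:param}, it holds with probability at least $1-\xi$ that
\[
\Reg(K)\le C\rho H\ell\Big(D\sqrt{\frac KN}+\frac K{\sqrt N}\Big),
\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}See \S\ref{sec:upper}.\end{proof}

In the setting of \citet{liu}, where $\rho=\sqrt d$ and $D=Hd$, the bound reads
\[
\tO\big(H^2d^{3/2}K^{1/2}N^{-1/2}+Hd^{1/2}KN^{-1/2}\big).
\]
For $N_1\le K$, it divides the two terms of \eqref{eq:old} by $\sqrt{N_1}$ and $\sqrt{Hd}$. For $N_1\ge K$, it is $\tO(Hd^{1/2}K^{1/2}+H^2d^{3/2})$, so the coefficient of $K^{1/2}$ is smaller than in \eqref{eq:old} by a factor $Hd$.

The second term of Theorem~\ref{thm:main} is the error of estimating the expert's features. It dominates as soon as $K\ge D^2$, whatever the target accuracy. Dividing by $K$ therefore gives the following.

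\begin{corollary}\label{cor:pac}
With probability at least $1-\xi$, the mixture $\widehat\pi$ has optimality gap at most $\rho H\varepsilon$ using $N_1=\tO(\varepsilon^{-2})$ demonstrations and $K=\tO(\varepsilon^{-2}+D^2)$ episodes.
\end{corollary}

\subsection{Minimax Optimality}

Let $H_*=H$ in the stepwise model and $H_*=1$ in the shared model, so that $D=H_*d$ in both.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $d\ge2$, $H\ge4$ and $1\le N_1\le K$. In either model, every algorithm has a finite instance, satisfying \eqref{eq:liu} with $R_0=1$ and $\mathrm{Vol}(\cS)\le Hd$, on which
\begin{equation}\label{eq:rate}
\E\,\Reg(K)\ge c_0\,\rho H\min\Big\{K,\ D\sqrt{\frac K{N_1+H_*}}+\frac K{\sqrt{N_1}}\Big\}.
\end{equation}
Here $c_0>0$ is an absolute constant.
\end{theorem}
\begin{proof}See \S\ref{sec:lower}.\end{proof}

This matches Theorem~\ref{thm:main} when $N_1\ge H_*$. In the stepwise model with $N_1<H$, the exploration term of \eqref{eq:rate} has order $d\sqrt{HK}$. That is the familiar rate of reinforcement learning without demonstrations \citep{zgs,he}. We need it without lower-order terms, so we include a short proof.

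\begin{proposition}\label{prop:few}
In the stepwise model, a variant of TGAP without the tilt satisfies, with probability at least $1-\xi$,
$\Reg(K)=\cO\big(\rho H(d\sqrt{HK\ell^3}+\ell K/\sqrt N)\big)$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:few}.\end{proof}

\begin{corollary}[Minimax Regret]\label{cor:minimax}
Let $d\ge2$, $H\ge4$ and $1\le N_1\le K$. Up to logarithmic factors in $H,d,K$ and $\mathrm{Vol}(\cS)$, the minimax expected regret in either model is
\[
\widetilde\Theta\Big(\rho H\min\Big\{K,\ D\sqrt{\frac K{N_1+H_*}}+\frac K{\sqrt{N_1}}\Big\}\Big).
\]
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:main} if $N_1\ge H_*$ and Proposition~\ref{prop:few} otherwise, with $\xi=1/(2K)$ and the bound $\Reg(K)\le2\rho HK$. Theorem~\ref{thm:lower} gives the converse.
\end{proof}

\noindent\textbf{The Expert's Actions Are Necessary.}
OGAP and the algorithm of \citet{li} use the demonstrations only to evaluate candidate rewards. The next result shows that the exploration cost of such methods cannot fall with $N_1$.

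\begin{proposition}\label{prop:actions}
Let $d\ge2$ and $H\ge4$. Suppose that an algorithm uses the demonstrations only through their states and their features $\psi(z_h)$. Then for all $N_1$ and $K$, in either model, it has an instance on which
$\E\,\Reg(K)\ge c_0\,\rho H\min\{K,\,d\sqrt{H_*K}\}$.
\end{proposition}
\begin{proof}See \S\ref{sec:actions}.\end{proof}

\section{Proof: Analysis of TGAP}\label{sec:upper}

\subsection{Proof of Theorem~\ref{thm:main}}

If $n<6\ell^2$, then $N\le13\ell^2$ and the theorem follows from $\Reg(K)\le2\rho HK$. So assume $n\ge6\ell^2$.

We analyze an ideal process in which $b_k$ is never reset. Every episode has its own independent expert trajectory $\tau_\rE^k$, which is read only if $b_k=1$. The trajectories that are read are i.i.d., so we may identify the first $n$ of them with the second batch. The two processes then agree unless $\sum_kb_k>n$. As $\E\sum_kb_k=n/2$, the Chernoff bound gives this event probability at most $e^{-n/6}\le e^{-\ell}$.

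Let $\cF_k$ be generated by the first batch and everything drawn before episode $k$. Given $\cF_k$, the reward, model and policy of episode $k$ are fixed, and $b_k,\tau_\rE^k,\tau^k$ are independent. Put $\psi_h^\rE=\E_{\pi^\rE}\psi(z_h)$ and $\psi_h^k=\E_{\pi^k}\psi(z_h)$. Then
\begin{equation}\label{eq:decomp}
\frac{\Reg(K)}\rho=2H\underbrace{\sum_{k=1}^K\big[J(\pi^\rE,r^k)-J(\pi^k,r^k)\big]}_{\text{(A)}}
+\underbrace{\sum_{h=1}^H\max_{\|\nu\|_2\le1}\sum_{k=1}^K(\nu-\nu_h^k)^\top(\psi_h^\rE-\psi_h^k)}_{\text{(B)}} .
\end{equation}

\noindent\textbf{Upper bound of term (A).}
Let $\Delta^k=\theta^*-\theta^k$, and let $\hE_\pi$ denote expectation under the policy $\pi$ and the kernel $\hP$ of episode $k$. In that episode define
\begin{align*}
S(\tau)&=v(\tau)^\top\Delta^k, & \chi(\tau)&=(\Delta^k)^\top\Sigma(\tau)\Delta^k,\\
U(\tau)&=\min\{1,\ \Gamma(\tau)+\|v(\tau)\|_*^2\}, & W(\tau)&=\min\Big\{1,\ \sum_{h}\Gamma(z_h)\Big\}.
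\end{align*}
Here $S$ is a linearized log-likelihood ratio between the true kernel and the model, and $\chi$ is a squared model error. The quantity $W$ is the capped bonus, and $U$ also accounts for the size of the Newton step. The first lemma says that the last two are comparable under the model.

\begin{lemma}[Truncation]\label{lem:trunc}
Every trajectory satisfies $\Gamma(\tau)\le W(\tau)\le U(\tau)$ and $\|v(\tau)\|_*^2\le9U(\tau)$. Every policy satisfies $\hE_\pi U\le5\,\hE_\pi\Gamma(\tau)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:trunc}.\end{proof}

\begin{lemma}[Planning]\label{lem:plan}
In every episode, $\hE_{\pi^\rE}[R+\kappa W]\le\hE_{\pi^k}[R+3\kappa W]$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:plan}.\end{proof}

The next lemma is the core of the analysis. Its last part bounds the error of the model's predicted return by a term that is linear in $\Delta^k$, which the Newton step can control. No factor of $H$ appears in it.

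\begin{lemma}[Linearization]\label{lem:lin}
Fix $q\in(0,1]$ and $\beta\ge1$. In episode $k$, let a trajectory be drawn in the true MDP from an $\cF_k$-measurable policy, and let $\iota_k\sim\mathrm{Bernoulli}(q)$ be independent of it and of $\cF_k$. Suppose both are $\cF_{k+1}$-measurable. Let $F$ be an $\cF_k$-measurable function from trajectories to $[0,1]$. Write $F_k,S_k,\chi_k,\Gamma_k,U_k$ for the values at the drawn trajectory, $\E_k$ and $\hE_k$ for the true and model expectations under its policy, and $\bar U_k=\hE_kU$.

With probability at least $1-4e^{-\ell}$, the following hold for every $t$ such that $\max_{k\le t}\|\Delta^k\|_{\Lambda^k}\le\beta$. All sums are over $k\le t$, and $Z=\sum\iota_kS_k+5\beta\ell$.
\begin{align}
\ell+\tfrac12\textstyle\sum\iota_k\chi_k&\le Z,\label{eq:i}\\
\textstyle\sum\iota_kU_k&\le Z+20q\textstyle\sum\bar U_k,\label{eq:ii}\\
q\textstyle\sum\bar U_k&\le10Z+30\textstyle\sum\iota_k\Gamma_k,\label{eq:iii}\\
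q\textstyle\sum(\E_kF-\hE_kF)&\le\textstyle\sum\iota_k(F_kS_k-U_k)+4Z+61q\sum\bar U_k.\label{eq:iv}
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{app:lin}.\end{proof}

\begin{lemma}[Newton Step]\label{lem:newton}
For any $p\in(0,1]$, the updates \eqref{eq:g} and \eqref{eq:newton} satisfy, for all $t\le K$,
\[
\sum_{k\le t}\Big[(g^k)^\top\Delta^k-\frac{\sqrt p}2\chi(\tau^k)-b_kU(\tau_\rE^k)-pU(\tau^k)\Big]\le\frac{1-\|\Delta^{t+1}\|^2_{\Lambda^{t+1}}}{2\alpha}.
\]
Moreover, $\sum_{k\le K}\Gamma(\tau^k)\le4D\ell/(\alpha\sqrt p)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:newton}.\end{proof}

Set
\[
\beta=\ell+\sqrt{1+n+24c\sqrt p\,D\ell}.
\]
We apply Lemma~\ref{lem:lin} twice. For the expert trajectories we take $\iota_k=b_k$, $q=p$ and $F=R$, and we mark the resulting quantities with a superscript $\rE$. For the agent's trajectories we take $\iota_k=q=1$ and $F=1-R$, and we use no superscript. Both conclusions hold with probability at least $1-8e^{-\ell}$.

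Let $t$ satisfy $\max_{k\le t}\|\Delta^k\|_{\Lambda^k}\le\beta$, and let $A_t$ be the sum of the first $t$ terms of (A). Each term splits as
\[
(\E_{\pi^\rE}R-\hE_{\pi^\rE}R)+(\hE_{\pi^\rE}R-\hE_{\pi^k}R)+(\hE_{\pi^k}R-\E_{\pi^k}R).
\]
Since $\kappa=5\cdot61$, Lemmas~\ref{lem:trunc} and~\ref{lem:plan} bound the middle part by $915\bar U_k-61\bar U_k^\rE$. We bound the sums of the outer parts by \eqref{eq:iv}. The terms $\bar U_k^\rE$ cancel, which is the purpose of the bonus. With $R_k^\rE=R(\tau_\rE^k)$ and $R_k=R(\tau^k)$, we get
\[
pA_t\le\sum b_k(R_k^\rE S_k^\rE-U_k^\rE)+4Z^\rE+p\sum\big((1-R_k)S_k-U_k\big)+4pZ+976p\sum\bar U_k .
\]
Using $\sum S_k\le Z$ and \eqref{eq:iii},
\[
pA_t\le\sum b_k(R_k^\rE S_k^\rE-U_k^\rE)-p\sum(R_kS_k+U_k)+4Z^\rE+9765pZ+3cp\sum\Gamma_k .
\]
By \eqref{eq:i}, both $Z^\rE$ and $Z$ are nonnegative. Hence $4Z^\rE\le cZ^\rE$, and \eqref{eq:i} also gives
\[
9765pZ\le(c-1)\sqrt p\,Z\le c\sqrt p\,Z-\frac{\sqrt p}2\sum\chi_k .
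\]
Now substitute the definitions of $Z^\rE$ and $Z$. By \eqref{eq:g}, the terms containing $S_k^\rE$ or $S_k$ add up to $(g^k)^\top\Delta^k$. Therefore
\[
pA_t\le\sum\Big[(g^k)^\top\Delta^k-\frac{\sqrt p}2\chi_k-b_kU_k^\rE-pU_k\Big]+10c\beta\ell+3cp\sum\Gamma_k .
\]
Multiply by $2\alpha$, apply Lemma~\ref{lem:newton}, and use $20\alpha c\le1$. This yields
\begin{equation}\label{eq:master}
2\alpha pA_t+\|\Delta^{t+1}\|^2_{\Lambda^{t+1}}\le1+\beta\ell+24c\sqrt p\,D\ell .
\end{equation}

Inequality \eqref{eq:master} also propagates the condition on $t$. Indeed $A_t\ge-K$ and $2\alpha pK\le n$, so
\[
\|\Delta^{t+1}\|^2_{\Lambda^{t+1}}\le\beta\ell+(\beta-\ell)^2\le\beta^2 .
\]
The condition holds for $t=1$, because $\theta^1$ is the projection of $0$ onto $\Theta$ and thus $\|\Delta^1\|_2\le\|\theta^*\|_2\le L$. By induction, \eqref{eq:master} holds for $t=K$. Since $\ell^2\le n$ and $\ell\sqrt y\le\ell^2+y$ for $y\ge0$, its right side is $\cO(\ell\sqrt n+\sqrt p\,D\ell)$. Dividing by $2\alpha p$ gives
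\begin{equation}\label{eq:A}
\text{(A)}=\cO\big(\ell K/\sqrt n+\ell D\sqrt{K/n}\big).
\end{equation}

\noindent\textbf{Upper bound of term (B).}
Fix $h$ and put $y_k=\psi(z_h^k)-\psi_h^k$. Then
\[
\psi_h^\rE-\psi_h^k=\big(\widehat\psi_h-\psi(z_h^k)\big)+(\psi_h^\rE-\widehat\psi_h)+y_k .
\]
The first vector on the right is the gradient in \eqref{eq:reward}, and its norm is at most $2$. With step size $\eta=1/(2\sqrt K)$, nonexpansiveness of the projection gives
\[
(\nu-\nu_h^k)^\top\big(\widehat\psi_h-\psi(z_h^k)\big)\le\frac{\|\nu-\nu_h^k\|_2^2-\|\nu-\nu_h^{k+1}\|_2^2}{2\eta}+2\eta .
\]
The right side sums to at most $2\sqrt K$. So the $h$-th term of (B) is at most
\[
2\sqrt K+2K\|\psi_h^\rE-\widehat\psi_h\|_2+\Big\|\sum_ky_k\Big\|_2+\Big|\sum_k(\nu_h^k)^\top y_k\Big| .
\]
By \citet[Theorem 3.5]{pinelis}, a Hilbert-space martingale that starts at zero and has $j$ increments of norm at most $2$ ends with norm at most $\sqrt{8j\ell}$, except with probability $2e^{-\ell}$. Apply this to the three random terms for each $h$. Since $n\le K$, with probability at least $1-6He^{-\ell}$,
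\begin{equation}\label{eq:B}
\text{(B)}=\cO\big(HK\sqrt{\ell/n}\big).
\end{equation}
The total failure probability is at most $(9+6H)e^{-\ell}\le\xi$. Combining \eqref{eq:decomp}, \eqref{eq:A} and \eqref{eq:B} with $n\ge N/3$ proves Theorem~\ref{thm:main}. \qed

\section{Proof: Minimax Optimality}

All instances below use the counting measure, so the first inequality on $\phi_0$ in \eqref{eq:liu} holds with $R_0=1$. They have two absorbing states $s_+$ and $s_-$, and the reward features are $\psi(s,a)=\one\{s=s_+\}\mathbf e_1$. We use two standard facts. First, Bernoulli laws with means $u,u'\in[1/4,3/4]$ have KL divergence at most $(u-u')^2/(u'(1-u'))\le16(u-u')^2/3$. Second, by Pinsker's inequality, KL divergence at most $1/3$ implies total variation distance at most $1/2$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

It suffices to prove the two lower bounds $\rho HK/\sqrt{N_1}$ and $\rho H\min\{K,D\sqrt{K/(N_1+H_*)}\}$ separately, up to constants.

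\medskip\noindent\textbf{Cost of estimating the expert.}
At $x$ there are two actions, which lead to $s_+$ and $s_-$ respectively. The kernel is known: take $\phi_0=P\,\mathbf e_1$ and $\theta_h=\mathbf e_1$. The expert takes the first action with probability $u_\pm=1/2\pm\gamma$, where $\gamma=1/(8\sqrt{N_1})$. If $\bar u$ is the agent's probability of that action averaged over the episodes, then $\Reg(K)=\rho(H-1)K|\bar u-u_\pm|$.

The laws of the demonstrations under the two experts have KL divergence at most $16N_1(2\gamma)^2/3=1/3$. The environment is the same in both cases, so the two laws of $\bar u$ are within total variation $1/2$. As $|\bar u-u_+|+|\bar u-u_-|\ge2\gamma$, the two expected errors sum to at least $\gamma$. One expert therefore forces expected regret at least $\rho(H-1)K\gamma/2$.

\medskip\noindent\textbf{Cost of exploration.}
We split the parameters into blocks, each visited so rarely that the demonstrations are likely to miss it. Let $H_0=\max\{1,\lfloor H_*/4\rfloor\}$, so that $H_*/8\le H_0\le\min\{H_*,H/4\}$. Set
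\[
G=\min\Big\{d-1,\Big\lceil\frac{N_1}{H_0}\Big\rceil\Big\},\quad M=\Big\lfloor\frac{d-1}G\Big\rfloor,\quad q=\frac1{2(N_1+H_0)},\quad \gamma=\min\Big\{\frac1{2M},\frac1{4\sqrt{qK}}\Big\}.
\]
Then $qH_0G\le1/2$ and $GM\ge d/4$. The actions are $\{-1,1\}^M$. The states are $x$, $s_\pm$ and the pairs $(t,i)\in[H_0]\times[G]$, so there are at most $Hd$ of them. An instance is indexed by sign vectors $\sigma_{t,i}\in\{-1,1\}^M$.

From $x$, every action leads to each $(t,i)$ with probability $q$, and to $s_-$ otherwise. From $(t,i)$ with $t\ge2$, every action leads to $(t-1,i)$. An episode that enters at $(t,i)$ thus reaches $(1,i)$ at step $t+1$. There action $a$ leads to $s_\pm$ with probability $(1\pm\gamma a^\top\sigma_{t,i})/2$, and the expert plays $a=\sigma_{t,i}$.

To check \eqref{eq:liu}, let the first coordinate of $\phi_0$ be the kernel obtained for $\gamma=0$. Divide the next $GM$ coordinates into $G$ blocks of size $M$. Let block $i$ of $\phi_0((1,i),a,s_\pm)$ be $\pm a/2$, and let all other entries vanish. Take $\theta_{t+1}=(1,\gamma\sigma_{t,1},\dots,\gamma\sigma_{t,G},0,\dots,0)$ for $t\in[H_0]$, and $\theta_h=\theta_2$ at the other steps. Then $\|\theta_h\|_2^2\le d$ and $\sum_{s'}\|\phi_0(s,a,s')\|_2^2\le1+M/2\le d$. When $H_0=1$, all the $\theta_h$ are equal, as the shared model requires.

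Consider the reward with $\mu_h=\rho\mathbf e_1$ for all $h$. Each wrong coordinate of an action lowers the chance of reaching $s_+$ by $\gamma$, and reaching $s_+$ earns $\rho(H-t-1)\ge\rho H/2$. Hence
\begin{equation}\label{eq:assouad}
\Reg(K)\ge\frac{\rho Hq\gamma}2\sum_{k=1}^K\sum_{t,i,j}\pi^k_{t+1}\big(a_j\ne\sigma_{t,i,j}\,\big|\,(1,i)\big).
\end{equation}

Draw all signs uniformly. Fix $(t,i,j)$, and compare two instances that differ only in $\sigma_{t,i,j}$. In both, the event that no demonstration enters at $(t,i)$ has probability $(1-q)^{N_1}\ge1/2$. Given this event, the demonstrations have the same law in the two instances. Whatever the agent does, it enters at $(t,i)$ in $qK$ episodes on average. By the chain rule, the conditional laws of its whole history have KL divergence at most $16qK\gamma^2/3\le1/3$. Its conditional error probabilities on coordinate $j$ in the two instances therefore sum to at least $1/2$. It follows that each summand in \eqref{eq:assouad} has mean at least $1/8$. So some instance satisfies
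\begin{equation}\label{eq:lb}
\E\,\Reg(K)\ge\frac{\rho HK}{16}\,qH_0GM\gamma=\frac{\rho HK}{16}\min\Big\{\frac{qH_0G}2,\ \frac{H_0GM}4\sqrt{\frac qK}\Big\}.
\end{equation}

The second entry of the minimum is at least a constant times $D/\sqrt{K(N_1+H_*)}$. If $G=\lceil N_1/H_0\rceil$, then $H_0G\ge\max\{N_1,H_0\}$, and the first entry is at least $1/8$. Otherwise $M=1$ and $H_0<N_1\le K$. Then $q\ge1/(4K)$, so the first entry is at least the second. This proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:actions}}\label{sec:actions}
Use the second construction with $G=1$, $M=d-1$ and $q=1/(2H_0)$, and define $\gamma$ by the same formula. The expert moves from $(1,1)$ to $s_+$ with probability $(1+\gamma M)/2$, whatever the signs are. The states and reward features of the demonstrations therefore have the same law in all instances. The argument for \eqref{eq:lb} applies without any conditioning and gives
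\[
\E\,\Reg(K)\ge\frac{\rho HK}{16}\min\Big\{\frac14,\ \frac{d-1}4\sqrt{\frac{H_0}{2K}}\Big\}.
\]
Since $H_0\ge H_*/8$, the proposition follows. \qed

\section{Conclusion}
In linear kernel MDPs, $N_1$ demonstrations of an arbitrary expert reduce the exploration term of online GAIL from $D\sqrt K$ to $D\sqrt{K/N_1}$. A Newton step along reward-weighted likelihood gradients achieves this with only logarithmic dependence on the horizon. Together with the lower bounds and the untilted variant, this determines the minimax regret for $N_1\le K$ up to logarithms. For $N_1$ much larger than $K$, our bound still improves on \eqref{eq:old}, but we do not claim that it is optimal. We also do not treat the offline setting or variance-dependent bounds. Finally, our hard instances use up to $2^{d-1}$ actions, so small action sets may allow better rates.

\appendix

\section{Proofs of Supporting Lemmas: Analysis of TGAP}

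\subsection{Properties of One Transition}\label{app:one}
Fix $\theta\in\Theta$, $\Lambda\succ0$ and $z$. Put
\[
\Delta=\theta^*-\theta,\qquad \delta=\zeta^\top\Delta,\qquad \bar\zeta=\int\zeta P_\theta,\qquad \chi(z)=\Delta^\top\Sigma(z)\Delta=\int m\delta^2 .
\]
If $m=0$ then $\varphi=0$, so $m\zeta=\varphi$ everywhere. Since $P$ and $P_\theta$ are densities and $P_\theta\le m$,
\begin{equation}\label{eq:f1}
\int m\zeta=0,\qquad m\delta=P-P_\theta,\qquad \|\zeta\|_*\le1,\qquad \delta\ge-1,\qquad |\delta|\le\|\Delta\|_\Lambda .
\end{equation}
Wherever $m>P_\theta$ we have $\|\zeta\|_*=1$. Thus $0\le m-P_\theta\le m\|\zeta\|_*^2$, and the last function integrates to $\Gamma(z)$. By \eqref{eq:f1}, $\bar\zeta=-\int\zeta(m-P_\theta)$. Consequently
\begin{equation}\label{eq:f2}
1\le\int m\le1+\Gamma(z),\qquad \|\bar\zeta\|_*\le\min\{1,\Gamma(z)\},\qquad \bar\zeta^\top\Delta\le\Gamma(z),
\end{equation}
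where the last bound uses $-\delta\le1$.

Next, $v^\top\Delta=\delta-\bar\zeta^\top\Delta$ and $P\le m(1+\delta)$. For a next state drawn from $P(\cdot\mid z)$, this gives
\begin{equation}\label{eq:f3}
\E[v^\top\Delta]=\int\delta(P-P_\theta)=\chi(z),\qquad \operatorname{Var}(v^\top\Delta)\le\int P\delta^2\le(1+\|\Delta\|_\Lambda)\chi(z).
\end{equation}
Finally, using \eqref{eq:f2} and $1+y\le e^y$,
\begin{equation}\label{eq:f4}
P\exp\big(-v^\top\Delta-2\Gamma(z)\big)\le m(1+\delta)e^{-\delta}e^{-\Gamma(z)}\le\frac m{1+\Gamma(z)}\le\hP .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:trunc}}\label{app:trunc}
Call a trajectory \emph{truncated} if some $w_h<1$, and let $T$ be the first such step. There are two ways in which this can happen. Either the partial sum of the vectors $v$ before $T$ has norm above $1$, in which case all weights from $T$ on vanish, or the budget is exhausted and $\Gamma(\tau)=1$. In both cases $U(\tau)=1$, and $\Gamma(\tau)$ is determined by $z_1,\dots,z_T$.

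On a trajectory that is not truncated, $W(\tau)=\Gamma(\tau)\le U(\tau)$. Since $\Gamma(\tau)\le W(\tau)\le1$ always, the first claim follows. Each $v(z,s')$ has norm at most $2$, so $\|v(\tau)\|_*\le3$. This gives $\|v(\tau)\|_*^2\le9U(\tau)$.

Under $\hP$, the vector $\zeta$ has mean zero and $\hE\|\zeta\|_*^2\le\Gamma(z)$, by \eqref{eq:f1} and \eqref{eq:f2}. The weights are predictable, so orthogonality of martingale increments gives $\hE_\pi\|\sum_hw_h\zeta(z_h,s_{h+1})\|_*^2\le\hE_\pi\Gamma(\tau)$. Also $\|\sum_hw_h\bar\zeta(z_h)\|_*^2\le\Gamma(\tau)^2\le\Gamma(\tau)$. Hence $\hE_\pi\|v(\tau)\|_*^2\le4\hE_\pi\Gamma(\tau)$, and $\hE_\pi U\le5\hE_\pi\Gamma(\tau)$. \qed

\subsection{Proof of Lemma~\ref{lem:plan}}\label{app:plan}
Let $T\le H+1$ be a stopping time for $z_1,z_2,\dots$. For any policy $\pi$, telescoping gives
\[
\hV_1(x)=\hE_\pi\Big[\sum_{h\le\min\{T,H\}}\big(\hV_h(s_h)-\hQ(z_h)\big)+\sum_{h<T}(\hQ-\hP\hV_{h+1})(z_h)+\one\{T\le H\}\hQ(z_T)\Big].
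\]
The first sum is nonnegative, and it vanishes for $\pi=\pi^k$. In both choices of $T$ below, $T=H+1$ if no step qualifies.

For $\pi^\rE$, let $T$ be the first step with $\hQ(z_T)=\kappa+1$. Each term of the second sum then equals $r^k+\kappa\Gamma\ge0$. If $T\le H$, the bracket is at least $\kappa+1\ge R+\kappa W$. Otherwise it is at least $R+\kappa\sum_h\Gamma(z_h)\ge R+\kappa W$.

For $\pi^k$, let $T$ be the first step with $\sum_{h\le T}\Gamma(z_h)>1$. Each term of the second sum is at most $r^k+\kappa\Gamma$, so that sum is at most $R+\kappa W$. The last term is at most $(\kappa+1)W\le2\kappa W$.

Together these give $\hE_{\pi^\rE}[R+\kappa W]\le\hV_1(x)\le\hE_{\pi^k}[R+3\kappa W]$. The argument uses no property of $\Gamma$ other than nonnegativity. \qed

\subsection{Proof of Lemma~\ref{lem:lin}}\label{app:lin}
We use Ville's maximal inequality for nonnegative supermartingales in the following form. Suppose that $X_j$ is adapted, $y_j$ is predictable, and the conditional mean of $e^{X_j}$ is at most $1+y_j$. Then, with probability at least $1-e^{-\ell}$,
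\begin{equation}\label{eq:ville}
\sum_{j\le t}X_j\le\sum_{j\le t}y_j+\ell\qquad\text{for all }t .
\end{equation}

\noindent\textbf{Proof of \eqref{eq:i}.}
In each episode, reveal $\iota_k$ first and then the trajectory step by step. For each transition let
\[
X=\one\{\|\Delta^k\|_{\Lambda^k}\le\beta\}\,\iota_kw_h\,\frac{\chi(z_h)-v(z_h,s_{h+1})^\top\Delta^k}{4\beta}.
\]
By \eqref{eq:f1} and \eqref{eq:f3}, $X$ has conditional mean zero, absolute value at most $1/2$, and conditional variance at most $y=\iota_kw_h\chi(z_h)/(8\beta)$. Since $e^X\le1+X+X^2$, inequality \eqref{eq:ville} applies. For the values of $t$ allowed in the lemma, it gives
\[
\sum\iota_k(\chi_k-S_k)\le\tfrac12\sum\iota_k\chi_k+4\beta\ell .
\]
As $\beta\ge1$, this implies \eqref{eq:i}.

\medskip\noindent\textbf{A change of measure.}
Fix an episode, and let $T$ be the first step with $w_T<1$, as in Appendix~\ref{app:trunc}. Call a function $f$ \emph{stopped} if on truncated trajectories it depends only on $z_1,\dots,z_T$. The functions $\Gamma(\tau)$ and $U(\tau)$ are stopped. We claim that every stopped $f\ge0$ satisfies
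\begin{equation}\label{eq:change}
\E_k\big[e^{-S(\tau)-2\Gamma(\tau)}f(\tau)\big]\le\hE_kf .
\end{equation}
To see this, write the exponential as $\prod_hY_h^{w_h}$ with $Y_h=\exp(-v(z_h,s_{h+1})^\top\Delta^k-2\Gamma(z_h))$. By \eqref{eq:f4}, $Y_h$ has mean at most $1$ given $z_1,\dots,z_h$. By Jensen's inequality, so does $Y_h^{w_h}$. On a truncated trajectory, conditioning on $z_1,\dots,z_T$ therefore lets us drop the factors with $h\ge T$. All remaining factors have $w_h=1$. For each of them, \eqref{eq:f4} bounds the product of $Y_h$ and the true transition density by $\hP$. The action probabilities are the same under both laws, so \eqref{eq:change} follows.

We apply \eqref{eq:change} three times. In each case we find $X_k$ and $y_k$ with $\E[e^{X_k}\mid\cF_k]\le1+y_k$. Then $\E[e^{\iota_kX_k}\mid\cF_k]\le1+qy_k$, and \eqref{eq:ville} gives $\sum\iota_kX_k\le q\sum y_k+\ell$.

\medskip\noindent\textbf{Proof of \eqref{eq:ii}.}
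Take $f=e^{3U}\le1+20U$. We may use $X_k=3U_k-S_k-2\Gamma_k$ and $y_k=20\bar U_k$. Since $X_k\ge U_k-S_k$ and $\sum\iota_kS_k+\ell\le Z$, we obtain \eqref{eq:ii}.

\medskip\noindent\textbf{Proof of \eqref{eq:iii}.}
Take $f=e^{-\Gamma(\tau)}\le1-\Gamma(\tau)/2$. By Lemma~\ref{lem:trunc}, we may use $X_k=-S_k-3\Gamma_k$ and $y_k=-\bar U_k/10$. Rearranging gives \eqref{eq:iii}.

\medskip\noindent\textbf{Proof of \eqref{eq:iv}.}
Let $f$ equal $1$ on truncated trajectories and $F$ on the others. Then $f$ is stopped and $F\le f\le F+U$. Put $X_k=-F_k(S_k+2\Gamma_k)$. Since $F_k\in[0,1]$, convexity gives
\[
e^{X_k}\le1-F_k+F_ke^{-S_k-2\Gamma_k}.
\]
By \eqref{eq:change}, we may use $y_k=\hE_kF+\bar U_k-\E_kF$. Therefore
\[
q\sum(\E_kF-\hE_kF)\le\sum\iota_k(F_kS_k+2\Gamma_k)+q\sum\bar U_k+\ell .
\]
Now write $2\Gamma_k\le3U_k-U_k$, bound $3\sum\iota_kU_k$ by \eqref{eq:ii}, and bound $\ell$ by $Z$ using \eqref{eq:i}. This gives \eqref{eq:iv}. We used \eqref{eq:ville} four times, so the failure probability is at most $4e^{-\ell}$. \qed

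\subsection{Proof of Lemma~\ref{lem:newton}}\label{app:newton}
Since $\theta^*\in\Theta$, the projection in \eqref{eq:newton} does not increase the distance to $\theta^*$. Together with $\Lambda^{k+1}\succeq\Lambda^k$, this gives
\[
\|\Delta^{k+1}\|^2_{\Lambda^{k+1}}\le\|\Delta^k\|^2_{\Lambda^k}+\alpha\sqrt p\,\chi(\tau^k)-2\alpha(g^k)^\top\Delta^k+\alpha^2\|g^k\|_*^2 .
\]
By \eqref{eq:g}, Lemma~\ref{lem:trunc} and the choice of $\alpha$,
\[
\frac\alpha2\|g^k\|_*^2\le9\alpha\big[(c+1)^2b_kU(\tau_\rE^k)+c^2pU(\tau^k)\big]\le b_kU(\tau_\rE^k)+pU(\tau^k).
\]
Summing over $k$ and using $\|\Delta^1\|_{\Lambda^1}\le1$ proves the first claim.

For the second claim, recall that $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$. Since $\alpha\sqrt p\,\Gamma(\tau^k)\le1$,
\[
\log\frac{\det\Lambda^{k+1}}{\det\Lambda^k}\ge\log\big(1+\alpha\sqrt p\,\Gamma(\tau^k)\big)\ge\frac{\alpha\sqrt p}2\Gamma(\tau^k).
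\]
It remains to bound the determinant from above. We have $m\ge\|\varphi\|_*\ge\|\varphi\|_2\|\Lambda^k\|_{\rm op}^{-1/2}$ and $\int\|\varphi\|_2\le2L$. Hence
\[
\|\Sigma(z)\|_{\rm op}\le\int\frac{\|\varphi\|_2^2}m\le2L\|\Lambda^k\|_{\rm op}^{1/2},
\qquad\text{and so}\qquad
\|\Lambda^{k+1}\|_{\rm op}^{1/2}\le\|\Lambda^k\|_{\rm op}^{1/2}+HL .
\]
It follows that $\log(\det\Lambda^{K+1}/\det\Lambda^1)\le2D\log(1+KHL^2)\le2D\ell$, which proves the second claim. \qed

\section{Proof of Proposition~\ref{prop:few}}\label{app:few}

\noindent\textbf{The variant.}
Keep a separate $d$-dimensional pair $(\theta_h^k,\Lambda_h^k)$ for each step $h<H$, initialized as in Algorithm~\ref{alg}, and form \eqref{eq:local} at step $h$ from it. To update this pair, treat $(z_h^k,s_{h+1}^k)$ as a trajectory with one transition, and apply \eqref{eq:g} and \eqref{eq:newton} with $p=1$, $b_k=0$ and $R=0$. Set
\[
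\beta=\ell+\sqrt{1+4800d\ell},\qquad \lambda=\min\big\{1,\ d\sqrt{H\ell^3/K}\big\},\qquad \Gamma'(z)=6\beta^2\Gamma(z)/\lambda .
\]
Plan by \eqref{eq:plan} with $\Gamma'$ in place of $\Gamma$, and keep the reward update. The decomposition \eqref{eq:decomp} and the bound \eqref{eq:B} are unchanged. It remains to show that $\text{(A)}=\cO(d\sqrt{HK\ell^3})$. We may assume $\lambda<1$, because $\text{(A)}\le K$.

\medskip\noindent\textbf{Accuracy of the model.}
Fix $h$ and omit it from the notation. The proofs of Lemmas~\ref{lem:trunc}, \ref{lem:lin} and~\ref{lem:newton} do not use that the initial state is fixed. They therefore apply to the one-transition trajectories, with $z_h^k$ having its true law under both $\E_k$ and $\hE_k$. With $q=1$, inequalities \eqref{eq:i}--\eqref{eq:iii} give
\[
\sum\big(\tfrac12\chi_k+U_k\big)\le202Z+600\sum\Gamma_k\le\sum(g^k)^\top\Delta^k+5c\beta\ell+600\sum\Gamma_k .
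\]
By Lemma~\ref{lem:newton}, $\|\Delta^{t+1}\|^2_{\Lambda^{t+1}}\le1+\beta\ell+4800d\ell\le\beta^2$. By induction and a union bound, with probability at least $1-4He^{-\ell}$ we have $\|\Delta^k\|_{\Lambda^k}\le\beta$ at every step and episode. On this event $\chi(z)\le\beta^2\Gamma(z)$, so \eqref{eq:f3} and \eqref{eq:f4} give
\begin{equation}\label{eq:kl}
\mathrm{KL}\big(P(\cdot\mid z)\,\|\,\hP(\cdot\mid z)\big)\le\chi(z)+2\Gamma(z)\le\frac\lambda2\Gamma'(z).
\end{equation}
Lemma~\ref{lem:newton} also gives $\sum_k\min\{1,\Gamma(z_h^k)\}\le4d\ell/\alpha$ for each $h$.

\medskip\noindent\textbf{Accuracy of the returns.}
Let $W'=\min\{1,\sum_h\Gamma'(z_h)\}$. Fix a policy $\pi$, and stop its trajectory at the first $z_T$ with $\sum_{h\le T}\Gamma'(z_h)>1$. By \eqref{eq:kl} and the chain rule, the true and model laws of the stopped trajectory have KL divergence at most $\lambda\E_\pi W'/2$.

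The variable $W'$ is a function of the stopped trajectory. Apply the variational inequality $\E f\le\mathrm{KL}+\log\hE e^f$ with $f=\pm W'$. Using $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$, we get
\[
\E_\pi W'\le4\hE_\pi W',\qquad \hE_\pi W'\le3\E_\pi W' .
\]
Under either law, the probability of stopping is at most the mean of $W'$. Pinsker's inequality for the stopped laws thus gives
\[
|\E_\pi R-\hE_\pi R|\le\tfrac12\sqrt{\lambda\E_\pi W'}+\max\{\E_\pi W',\hE_\pi W'\}\le\lambda+5\hE_\pi W' .
\]
Apply this to $\pi^\rE$ and $\pi^k$, and use Lemma~\ref{lem:plan} with $\Gamma'$. Since $\kappa\ge5$,
\[
J(\pi^\rE,r^k)-J(\pi^k,r^k)\le2\lambda+3(3\kappa+5)\,\E_{\pi^k}W' .
\]
By \eqref{eq:ville} with $X_k=-W'(\tau^k)$ and $y_k=-\E_{\pi^k}W'/2$, with probability at least $1-e^{-\ell}$,
\[
\sum_k\E_{\pi^k}W'\le2\sum_kW'(\tau^k)+2\ell\le\frac{12\beta^2}\lambda\sum_{k,h}\min\{1,\Gamma(z_h^k)\}+2\ell=\cO\Big(\frac{Hd^2\ell^3}\lambda\Big).
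\]
Hence $\text{(A)}=\cO(\lambda K+Hd^2\ell^3/\lambda)=\cO(d\sqrt{HK\ell^3})$. Including the event for \eqref{eq:B}, the failure probability is at most $(10H+1)e^{-\ell}\le\xi$. \qed

\end{document}
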